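# Connected, Yet Reversed: How Far Contrastive Pre-training Carries a Label Across Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contrastive pre-training on many unlabeled domains, followed by a linear probe trained on one of them. Shen et al. (2022) explain transfer from a source to a target by a condition on how augmentations connect them. We ask whether transfer survives when many such connections are combined. If every pair of domains satisfies the condition, the spectral contrastive loss is safe with two domains but can have 100% target error with three. InfoNCE, at every temperature, is safe with three domains and can have 100% target error with four. Along a chain of domains, neither loss can make all pairs transfer unless the class features have rank at most two. A modified linear head removes the failures of the spectral loss, while low-temperature InfoNCE has failures that no head on frozen features can remove.

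## 1 Introduction

In unsupervised domain adaptation (UDA), labels are available in a source domain, such as photos, and predictions are needed in a target domain, such as sketches. Shen et al. (2022) showed that contrastive pre-training can solve this problem while keeping the domains far apart in feature space. Their explanation is *connectivity*: augmentations link a photo of a clock more strongly to sketches of clocks than to sketches of butterflies.

Two parts of their analysis suggest that connectivity composes. Their main theorem allows any number of domains, provided all pairs are connected identically. Their comparison with adversarial training uses a small ring, on which a label travels two hops. One would therefore expect a third domain, such as paintings, to be harmless when all of its connections respect the classes.

Does connectivity compose? We show that it generally does not. We study the block model of Shen et al. with connectivities that depend on the pair of domains. A target is *reversed* if the source-trained probe gives the correct class the lowest score on every target input.

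- **Number of domains (Theorem 1).** Suppose every pair of domains satisfies the connectivity condition. The smallest number of domains that permits a reversal is three for the spectral loss and four for InfoNCE, at every temperature.
- **Chains (Theorems 2–4).** Reversal does not require tuned weights. On any chain, the spectral loss with class rank $\ell$ below the number of domains reverses at least $\lfloor(\ell-1)/2\rfloor$ targets of every source. InfoNCE makes all pairs in a long chain transfer only if it nearly merges the classes. On rings, both losses reverse targets even when augmentations never change the class.
- **Repair (Theorem 5).** Spectral features that carry any class information admit an explicit linear head that is correct on every domain. InfoNCE features can separate the classes in every domain and still lose the correspondence between domains.

In all of our examples, a random walk from the source favors the correct class in every domain it can reach. The errors are introduced by pre-training.

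## 2 Related work

**Contrastive pre-training for domain adaptation.** Shen et al. (2022) build on the spectral framework of HaoChen et al. (2021). The closest later work is HaoChen et al. (2022), who prove transfer on general clustered graphs with a head preconditioned by a power of the feature covariance. They require the *direct* source–target connectivity to dominate the square of the cross-cluster connectivity, so that indirect paths are negligible. We study the regime where indirect paths matter. Jiao et al. (2026) give risk bounds for an objective that also includes an adversarial term.

**Failures of contrastive learning.** Saunshi et al. (2022) construct bad minimizers when augmentations do not overlap. Garg et al. (2023) study imperfect transfer caused by features that are predictive only in the source. Our failures occur at the unique optimal Gram matrix, with every connection respecting the classes.

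**Oscillation, positivity and rigidity.** Spectral embeddings of chains are known to oscillate (Diaconis et al., 2008). Our spectral results derive the consequences for transfer from theorems of Gantmacher and Krein (2002) and Micchelli and Willoughby (1979). The latter characterize the matrix functions that preserve nonnegativity in each dimension. The InfoNCE optimum is not a matrix function of the graph, so we use its optimality conditions. Reducing InfoNCE by convexity and symmetry is standard (see, e.g., Vock et al., 2026). The idea of reading a dual matrix as a stress and unfolding a configuration comes from Connelly (1982) and Sun et al. (2006).

## 3 Setup

### 3.1 UDA with many domains

**Data.** There are $m\ge2$ domains and $r\ge2$ classes. Each class-domain pair is one input $(s,c)\in[m]\times[r]$, and the unlabeled distribution is uniform on these $N=rm$ inputs. Section 4.6 treats random graphs with many inputs per pair.

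**Connectivity.** The positive pair $(x,x^+)$ has probability $A_{xx^+}/N$, where $A$ is symmetric and stochastic, and
$$A_{(s,c),(t,c')}=\begin{cases}\alpha_{st}&c=c',\\ \gamma_{st}&c\ne c'.\end{cases}$$
The model is *generated by an augmentation* if $A=\mathcal A^\top\mathcal A$ for a stochastic matrix $\mathcal A$.

Write $\rho_s=\alpha_{ss}$ and $\beta_s=\gamma_{ss}$. The model is **pairwise connected** if the condition of Shen et al. holds for all $s\ne t$:
$$\rho_s>\max\{\alpha_{st},\beta_s\},\qquad \min\{\alpha_{st},\beta_s\}>\gamma_{st}.$$

Let $J$ denote an all-ones matrix, and let $U=J_r/r$ and $C=I_r-U$. Then
$$A=P\otimes C+B\otimes U,\qquad P_{st}=\alpha_{st}-\gamma_{st},\quad B_{st}=\alpha_{st}+(r-1)\gamma_{st}.$$
In a pairwise connected model, $P$ is entrywise positive. The model is a **chain** if $P_{s,s+1}>0$ for all $s<m$ and $P_{st}=0$ for $|s-t|\ge2$. Chains model gradual shift (Kumar et al., 2020).

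### 3.2 Methods

An encoder $\phi$ assigns an arbitrary vector in $\mathbb R^k$ to each input. Its Gram matrix is $K_{xx'}=\phi(x)^\top\phi(x')$.

**The spectral contrastive loss** is
$$-\frac2N\langle A,K\rangle+\frac1{N^2}\|K\|_F^2 .$$
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$, and put $\lambda_{N+1}=0$. We always take $k$ with $\lambda_k>\max\{\lambda_{k+1},0\}$. By the Eckart–Young theorem, the unique optimum is $K=NA_k$, where $A_k$ keeps the top $k$ eigencomponents.

**InfoNCE** at temperature $\tau>0$, in its population form (Wang and Isola, 2020), is
$$-\frac1{N\tau}\langle A,K\rangle+\frac1N\sum_x\log\Big(\frac1N\sum_{x'}e^{K_{xx'}/\tau}\Big).$$
It is minimized over unit-norm features. We take $k\ge N$, so the dimension is not a constraint.

**The linear probe** for source $s$ minimizes
$$\frac1r\sum_c\|\Theta\phi(s,c)-Ce_c\|^2+\eta\|\Theta\|_F^2,\qquad \eta>0,$$
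and predicts the largest coordinate of $\Theta\phi(x)$.

## 4 Intuitions and Analysis

### 4.1 Theoretical setup

One $m\times m$ matrix determines all target errors.

**Lemma 1.** *For either loss, the optimal Gram matrix is unique and has the form $K=X\otimes C+Q\otimes U$ with $X,Q\succeq0$. The probe trained on source $s$ gives the input $(t,c)$ the score vector $\frac{X_{st}}{X_{ss}+r\eta}\,Ce_c$.*

For any two classes $c\neq c'$,
$$X_{st}=\tfrac12\big\langle\phi(s,c)-\phi(s,c'),\ \phi(t,c)-\phi(t,c')\big\rangle .$$
So $X$ is the Gram matrix of the class directions of the domains. If $X_{st}>0$, the target error is $0$, and we say that $s$ **transfers** to $t$. If $X_{st}<0$, the error is $1$, and the pair is **reversed**. If $X_{st}=0$, all scores tie.

We call $\ell=\operatorname{rank}X$ the **class rank**. The disentangled features of Shen et al. have $\ell=1$. When $\ell=0$, the classes are merged even in the source. For the spectral loss, $X/N$ consists of the top $\ell$ eigencomponents of $P$.

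### 4.2 Simple example

**Setup.** Take two classes and three domains: photo, painting and sketch. An augmentation flips the class with probability $0.1$. Independently, it changes the domain according to
$$T=\begin{pmatrix}.9&.1&0\\ .1&.8&.1\\ 0&.1&.9\end{pmatrix},\qquad\text{so}\qquad B=T^2=\begin{pmatrix}.82&.17&.01\\ .17&.66&.17\\ .01&.17&.82\end{pmatrix},\qquad P=0.64B.$$
This model is pairwise connected.

**Pre-trained features.** The eigenvectors of $B$ are $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$, with eigenvalues $1$, $.81$ and $.49$. The corresponding eigenvalues of $P$ are $.64$, $.5184$ and $.3136$. From photos to sketches we obtain:

| feature dimension $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| class rank $\ell$ | 1 | 2 | 2 | 3 |
| $X_{13}/(0.64N)$ | $\frac13$ | $\frac13-\frac{.81}2$ | $\frac13-\frac{.81}2$ | $.01$ |
| target error | 0 | **1** | **1** | 0 |

**The extra domain causes the failure.** The dimension $k=r+m-1=4$ used by Shen et al. misclassifies every sketch. If we delete the paintings and renormalize, the corresponding dimension $k=3$ has zero error. With paintings, the class direction turns by an acute angle at each step, but the two turns add up to more than $90^\circ$.

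### 4.3 How many domains are safe?

Call a loss **safe on $m$ domains** if, in every pairwise connected model with $m$ domains, either $X=0$ or every domain transfers to every other. In particular, a probe that fits its source must be correct everywhere.

**Theorem 1.** *Fix any $r\ge2$.*

*(a) The spectral loss is safe on two domains. It reverses a pair in some pairwise connected model with three domains.*

*(b) For every $\tau>0$, InfoNCE is safe on two and on three domains. It reverses a pair in some pairwise connected model with four domains.*

*Both counterexamples are generated by augmentations.*

**Proof sketch.** At the InfoNCE optimum there is a matrix $Z\succeq0$ with $ZX=0$, whose off-diagonal entries are negative wherever $X$ is nonpositive. With three domains, $X$ or $Z$ has rank at most one, and either case forces positivity. With four domains there is enough room to choose $X$ and $Z$ first and then solve for the augmentation. The full proof is in Appendix A.2.

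### 4.4 Theory for chains and rings

The next two results hold for all choices of weights along a chain.

**Theorem 2.** *Consider the spectral loss on a chain with $P\succ0$. If $1\le\ell<m$, every source has at least $\lfloor(\ell-1)/2\rfloor$ reversed targets. If $\ell=m$, a source transfers to no domain beyond its neighbors.*

InfoNCE chooses its own class rank, but it faces the same restriction.

**Theorem 3.** *Consider InfoNCE on a chain. If no pair is reversed and the first domain transfers to the last, then $\ell\le2$. Moreover, for $c\neq c'$,*
$$\frac1m\sum_s\tfrac12\|\phi(s,c)-\phi(s,c')\|^2\le 12\,(r\tau e^{2/\tau})^{1/3}\,m^{-2/3}.$$

**Proof sketch.** After rescaling, $Z$ defines an energy in which only neighboring domains can attract. Straightening any fold would lower this energy, so the class directions lie in a plane. Without reversals they lie in one quadrant, where their mutual repulsion forces them to be short. The full proof is in Appendix A.3.

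Thus, at a fixed temperature, transfer throughout a long chain requires the classes to collapse. We next show that reversal occurs even with ideal augmentations.

In the **ring**, the domains are $\mathbb Z_m$. An augmentation keeps the class and moves to the next domain with probability $b\in(0,1)$. With $p=b(1-b)\le1/4$, the only nonzero connectivities are $\alpha_{ss}=1-2p$ and $\alpha_{s,s\pm1}=p$. This is a longer version of the graph behind Proposition 3 of Shen et al. Its connected components are exactly the classes.

**Theorem 4.** *Consider the ring.*

*(a) For the spectral loss with $k=r\ell$ and fixed odd $\ell$, the fraction of reversed targets tends to $(\ell-1)/(2\ell)$ as $m\to\infty$.*

*(b) For InfoNCE, suppose that $m$ is even, $m^2\ge\max\{30+60/\tau,\ 320r\tau\}$, and $p>\min\{e^{-1/(2\tau)},N^{-1/2}\}$. Then $X_{ss}\ge1$ for all $s$, and every source has a reversed target.*

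For example, (b) applies with $\tau=0.1$, ten classes, 26 domains and any $p\ge0.01$.

### 4.5 Can a different head repair the features?

For spectral features, let $\Sigma=\mathbb E_x[\phi(x)\phi(x)^\top]$. Its smallest eigenvalue is $\lambda_k$. Let $b_c=\phi(s,c)-\frac1r\sum_{c'}\phi(s,c')$ be the centered source features.

The head of HaoChen et al. (2022) is equivalent to maximizing $\phi(x)^\top\Sigma^{j-1}b_c$ over $c$. No fixed $j$ prevents reversal. Indeed, replace the off-diagonal entries $.1$ of $T$ in Section 4.2 by a small $a$, adjust the diagonal, and take $k=5$. The photo-to-sketch margin then has the sign of $\frac13-\frac12(1-a)^{2j}$. The remedy is a preconditioner that vanishes at the spectral cutoff.

**Theorem 5.**

*(a) Let $P$ be entrywise nonnegative and irreducible, and use the spectral loss. If $\ell=1$, the linear probe has zero error on every domain. If $\ell\ge2$, so does the head*
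$$x\mapsto\arg\max_c\ \phi(x)^\top(\Sigma-\lambda_kI)^m\,b_c .$$

*(b) For every $r$ and all sufficiently small $\tau$, there are $r$ pairwise connected models on the same inputs, each with 18 domains and generated by an augmentation, with the following properties. They have the same source labels and the same InfoNCE Gram matrix, with $X_{ss}>0$ for all $s$. They give each target input $r$ different labels.*

*Hence any rule that sees only features, domain identities and source labels has expected target error at least $1-1/r$ on one of them.*

The proof is in Appendix A.5. Theorems 1 and 5 rank the losses in opposite orders: InfoNCE tolerates one more domain, but it can discard information that the spectral loss keeps.

### 4.6 Reversal in the stochastic block model

Now give each class-domain pair $n$ inputs, and draw edges independently with the probabilities in $A$. In both losses, replace $N$ by $nN$ and $A$ by the adjacency matrix rescaled to have entry sum $nN$. Keep $k$ and $\eta$ fixed.

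**Proposition 6.** *For every reversed pair in Theorems 1, 2 and 4, the target error in the sampled graph tends to $1$ in probability as $n\to\infty$.*

## 5 Conclusion

Connectivity between pairs of domains does not ensure transfer after joint pre-training. Because the domains are kept apart, their class directions can rotate, and small rotations accumulate into reversals.

Our analysis assumes symmetry among classes, unconstrained encoders and exact minimization, and we have not tested it on image data. The InfoNCE constructions in Theorems 1 and 5 have weakly separated classes, although the ring does not. It remains open what fraction of a long ring InfoNCE reverses, and whether its features can always be repaired at high temperature.

## A Additional details for Section 4

Throughout, $\circ$ is the entrywise product. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

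### A.1 Optimal features

*Proof of Lemma 1.* The InfoNCE Gram matrices range over all $N\times N$ correlation matrices. Log-sum-exp is strictly convex except along constant vectors, and each row of $K$ has a fixed entry. The loss is therefore strictly convex on this compact set.

For both losses, uniqueness makes $K$ invariant under permuting the classes. This gives the stated form. The block of $K$ for domains $t,s$ is $K_{ts}=X_{st}C+Q_{st}U$, so the ridge scores on domain $t$ are
$$K_{ts}(K_{ss}+r\eta I)^{-1}C=\frac{X_{st}}{X_{ss}+r\eta}\,C.\qquad\square$$

For a correlation matrix $K$, define
$$z_x=\sum_{x'}e^{K_{xx'}/\tau},\qquad W_{xx'}=\tfrac12\big(z_x^{-1}+z_{x'}^{-1}\big)e^{K_{xx'}/\tau}.$$
The gradient of InfoNCE is $(W-A)/(N\tau)$. Since $I$ is strictly feasible, $K$ is optimal if and only if some diagonal matrix $D$ satisfies
$$\bar Z:=W-A+D\succeq0,\qquad \bar ZK=0.\tag{1}$$
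The diagonal of $\bar ZK=0$ determines $D$, so $D$ inherits every symmetry of the model.

**Lemma 2.** *Let $L=N\tau e^{2/\tau}$. At the InfoNCE optimum there is $Z\succeq0$ with $ZX=0$ and*
$$Z_{st}=Y_{st}-P_{st},\qquad Y_{st}=h_{st}X_{st},\qquad h_{st}\ge1/L\qquad(s\ne t).$$

*Proof.* Write $\bar Z=Z\otimes C+Z'\otimes U$. Then (1) gives $Z\succeq0$ and $ZX=0$. Let $Y_{st}$ be the same-class entry minus the different-class entry in block $(s,t)$ of $W$. The corresponding entries of $K$ lie in $[-1,1]$ and differ by $X_{st}$. Also $z_x\le Ne^{1/\tau}$, and $z_x$ depends only on the domain of $x$. The mean value theorem gives the claim. $\square$

The next lemma builds a model with a prescribed optimum.

**Lemma 3.** *Let $R$ and $G$ be $m\times m$ correlation matrices, and let $H_{st}=e^{(R_{st}-1)/\tau}$. Suppose that:*

1. *$R\mathbf 1=0$, the rows of $R$ are permutations of one another, and $R_{st}<1$ for $s\ne t$;*
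2. *$H\succ0$, and $H^{1/2}$ is entrywise positive;*
3. *there is $V\succeq0$ with $VG=0$ such that $H\circ G-V$ is positive definite and entrywise positive.*

*Then for all small $\delta>0$, there is a pairwise connected model, generated by an augmentation, whose InfoNCE optimum has $X=\delta G$ and $D\succ0$.*

*Proof.* Let $K_0=(r-(r-1)\delta)R\otimes U$ and $K=K_0+\delta G\otimes C$. This is a correlation matrix. Taking exponentials entrywise,
$$e^{K/\tau}=e^{K_0/\tau}\circ\Big(J+\frac\delta\tau\,G\otimes C\Big)+O(\delta^2).$$
The first factor is constant on domain blocks and has equal row sums, and $C\mathbf 1=0$. So the $z_x$ agree up to $O(\delta^2)$, and $W\mathbf 1=\mathbf 1+O(\delta^2)$. Let $\sigma$ be the row sum of $H$. As $\delta\to0$,
$$W\to\frac H\sigma\otimes U,\qquad Y=\frac{\delta}{\tau r\sigma}\,H\circ G+O(\delta^2).$$

Define
$$\bar Z=\frac{\delta}{\tau r\sigma}\,V\otimes C+\delta^{3/2}J_m\otimes U,\qquad A=W-\bar Z+D,$$
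where the diagonal matrix $D$ is chosen so that $A\mathbf 1=\mathbf 1$. Then $D_{xx}=m\delta^{3/2}+O(\delta^2)>0$. Condition (1) holds because $VG=0$ and $J_mR=0$.

The matrix $A$ has the block form of Section 3.1, with
$$P=\frac\delta{\tau r\sigma}(H\circ G-V)+O(\delta^{3/2}),\qquad B\to H/\sigma .$$
For small $\delta$, it is therefore positive definite and entrywise positive. Positivity of $P$ gives $\rho_s>\beta_s$ and $\alpha_{st}>\gamma_{st}$. The inequality $H_{ss}>H_{st}$ gives $\rho_s>\alpha_{st}$ and $\beta_s>\gamma_{st}$.

Finally, $A^{1/2}\mathbf 1=\mathbf 1$, and $A^{1/2}$ tends to the entrywise positive matrix $(H/\sigma)^{1/2}\otimes U$. So $\mathcal A=A^{1/2}$ is an augmentation that generates $A$. $\square$

### A.2 Proof of Theorem 1

**Spectral loss.** For $m=2$, the matrix $X$ is zero, a positive multiple of the Perron projector of $P$, or $NP$. The last two are entrywise positive.

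For $m=3$, use $\mathcal A=T\otimes(0.8C+U)$ with $T$ from Section 4.2. For every $r$, this gives the same $B$ and $P$ and a pairwise connected model. Taking $k=2r$ gives $\ell=2$ and $X_{13}<0$.

**InfoNCE with $m\le3$.** Assume $X\ne0$. By Lemma 2, for $s\ne t$,
$$X_{st}\le0\ \Longrightarrow\ Z_{st}<0.\tag{2}$$
Since $\operatorname{rank}X+\operatorname{rank}Z\le m$, one of the following cases occurs.

*Case 1: $Z=0$.* Then (2) gives the result.

*Case 2: $X=xx^\top$.* Here $Zx=0$. If two entries of $x$ had opposite signs, (2) would give $|x|^\top Z|x|<x^\top Zx=0$, contradicting $Z\succeq0$. So we may assume $x\ge0$. If $x_s=0$, then (2) gives $(Zx)_s<0$. Hence $x>0$.

*Case 3: $m=3$ and $Z=ww^\top\neq0$.* Here $Xw=0$. Suppose, after relabeling, that $X_{13}\le0$. Then $w_1w_3<0$. Negating $w$ and exchanging domains 1 and 3 if needed, assume $w_1>0>w_3$ and $w_2\ge0$. Now $Z_{12}\ge0$, so (2) gives $X_{12}>0$, and hence $X_{11}>0$. Therefore
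$$(Xw)_1=X_{11}w_1+X_{12}w_2+X_{13}w_3>0,$$
a contradiction.

**InfoNCE with $m=4$.** We apply Lemma 3 with $R=(4I-J)/3$. Then $H=(1-a)I+aJ$ with $a=e^{-4/(3\tau)}$. Its square root is a positive combination of $I$ and $J$, so conditions 1 and 2 hold.

Let $G$ be the Gram matrix of the planar unit vectors at angles $-\psi,-\pi/6,\pi/6,\psi$. The vector $w=(1,-2\sin\psi,2\sin\psi,-1)^\top$ satisfies $Gw=0$. With $V=a\varepsilon ww^\top$,
$$H\circ G-V=(1-a)I+a(G-\varepsilon ww^\top).$$
At $\psi=\pi/4$, all entries of $G$ are positive except $G_{14}=G_{41}=0$. Since $w_1w_4=-1$, condition 3 holds there for some small $\varepsilon>0$. By continuity, it still holds for $\psi$ slightly above $\pi/4$. Then $X_{14}=\delta\cos2\psi<0$. $\square$

### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use the following fact (Gantmacher and Krein, 2002, Chapter II). A symmetric tridiagonal matrix with positive entries next to the diagonal has simple eigenvalues $\mu_1>\dots>\mu_m$. If $u_1,\dots,u_m$ are the corresponding unit eigenvectors, every nonzero vector in the span of $u_{\ell+1},\dots,u_m$ has at least $\ell$ sign changes after zeros are deleted. In particular, $u_m$ has no zero entry.

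Fix a source $s$, suppose $\ell<m$, and put
$$y=(P-X/N)e_s=\sum_{i>\ell}\mu_iu_i(s)\,u_i .$$
Then $y_s\ge\mu_mu_m(s)^2>0$. So there are $\ell+1$ indices along which $y$ strictly alternates in sign, and $y$ is positive at no fewer than $\lfloor(\ell+1)/2\rfloor$ of them.

Any two of these positive indices have a negative entry between them. Since $y_s>0$, at most one lies in $\{s-1,s,s+1\}$. At each remaining one we have $P_{st}=0$, so $X_{st}=-Ny_t<0$.

If $\ell=m$, then $X=NP$, which gives the last claim. $\square$

*Proof of Theorem 3.* By assumption $X$ is nonzero and entrywise nonnegative, so $Y_{st}\ge0$. For any $u$ with $Zu=0$ and any $f\in\mathbb R^m$, expanding the quadratic form gives
$$\mathcal E_u(f):=(u\circ f)^\top Z(u\circ f)=\sum_{s<t}(P_{st}-Y_{st})u_su_t(f_s-f_t)^2\ \ge0.\tag{3}$$

**Step 1 (class rank).** Take $u=X\mathbf 1\ge0$. If $u_s=0$, then row $s$ of $X$ vanishes, so $0=(Zu)_s=-\sum_{t\ne s}P_{st}u_t$. Thus $u$ vanishes at the neighbors of $s$, and by induction everywhere. This contradicts $X\neq0$, so $u>0$.

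Let $u\circ f$ lie in the range of $X$, so that $\mathcal E_u(f)=0$. Define $\tilde f_s=\sum_{i<s}|f_{i+1}-f_i|$. Neighboring pairs contribute equally to $\mathcal E_u(\tilde f)$ and $\mathcal E_u(f)$, so
$$0\le\mathcal E_u(\tilde f)-\mathcal E_u(f)=-\sum_{t-s\ge2}Y_{st}u_su_t\big[(\tilde f_t-\tilde f_s)^2-(f_t-f_s)^2\big].$$
Every bracket is nonnegative, and $Y_{1m}>0$. Hence $|f_m-f_1|=\sum_i|f_{i+1}-f_i|$, an identity that is trivial for $m=2$. In particular, $f_1=f_m=0$ implies $f=0$. The range of $X$ therefore has dimension at most two.

**Step 2 (class separation).** Write $X_{st}=v_s^\top v_t$ with nonzero $v_s\in\mathbb R^2$. These vectors have nonnegative inner products, so they lie in a sector of angle $\pi/2$. Let $e$ be its unit bisector, and now take $u_s=v_s^\top e$. Then $u$ is in the range of $X$, and $\|v_s\|/\sqrt2\le u_s\le\|v_s\|$.

One half of the sector contains a set $O$ of domains with $M:=\sum_{s\in O}X_{ss}\ge\frac12\operatorname{tr}X$. For $s,t\in O$ we have $X_{st}\ge\|v_s\|\|v_t\|/\sqrt2$. Using $P_{s,s-1}+P_{s,s+1}\le1$, then (3) with $f_s=s$, and then Lemma 2,
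$$M\ge\tfrac12\operatorname{tr}X\ge\sum_sP_{s,s+1}u_su_{s+1}\ge\frac1{2\sqrt2L}\sum_{\substack{s,t\in O\\ s<t}}X_{ss}X_{tt}(t-s)^2=\frac{M^2\operatorname{Var}\xi}{2\sqrt2L}.$$
Here $\xi$ is the random domain that equals $s\in O$ with probability $X_{ss}/M\le2/M$.

Adding an independent uniform variable on $[0,1]$ to $\xi$ gives a density bounded by $2/M$. Such a density has variance at least $M^2/48$. If $M\ge4$, it follows that $\operatorname{Var}\xi\ge M^2/48-1/12\ge M^2/64$, and so $M^3\le128\sqrt2L\le216L$. Since $L\ge1$, the bound $M\le6L^{1/3}$ also holds when $M<4$. Hence $\operatorname{tr}X\le12L^{1/3}$, and dividing by $m$ finishes the proof. $\square$

### A.4 Proof of Theorem 4

By symmetry, $X$ is circulant. Write $x_j=X_{0j}$.

**Spectral loss.** Here $A=P\otimes I$, and $P$ has eigenvalue $\mu_i=1-4p\sin^2(\pi i/m)$ at frequency $i$. Uniformly in $j\ne0$,
$$\frac{x_j}r=\sum_{|i|\le(\ell-1)/2}\mu_i\cos\frac{2\pi ij}m=\frac{\sin(\ell\pi j/m)}{\sin(\pi j/m)}+o(1).$$
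The function $\sin(\ell\theta)$ has finitely many zeros in $(0,\pi)$ and is negative on a fraction $(\ell-1)/(2\ell)$ of this interval. This proves (a).

**A trigonometric inequality.** Let $\theta=\pi/m$ and $F_i(j)=\sin^2(ij\theta)/\sin^2(i\theta)$. We claim that
$$F_i(j)<F_1(j)\qquad\text{for }2\le i,j\le m-2.\tag{4}$$
By symmetry, assume $i,j\le m/2$. If $ij\ge m$, then
$$\sin(i\theta)\sin(j\theta)\ge4ij/m^2>\theta\ge|\sin(ij\theta)|\sin\theta.$$
If $ij<m$, use $\log(\sin x/x)=-\sum_{q\ge1}c_qx^{2q}$, valid for $|x|<\pi$ with all $c_q>0$. It gives
$$\log\frac{\sin(i\theta)\sin(j\theta)}{\sin(ij\theta)\sin\theta}=\sum_qc_q\theta^{2q}(i^{2q}-1)(j^{2q}-1)>0.$$

**InfoNCE.** The loss is unchanged when the ring of a single class is rotated. By uniqueness, all different-class entries of $K$ equal one constant $\kappa$. We have $\kappa\le0$, since otherwise replacing these entries by zero would keep $K$ feasible and lower the loss. Thus $x_0=1-\kappa\in[1,2]$.

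Put $g_j=e^{x_j/\tau}-1$. Every $z_x$ equals $z=e^{\kappa/\tau}(N+\sum_jg_j)$, and
$$y_j:=Y_{0j}=\frac{g_j}{N+\sum_{j'}g_{j'}}.$$

Suppose, for a contradiction, that all $x_j\ge0$. Then $\mathbf 1$ is in the range of $X$, so $Z\mathbf 1=0$. The circulant matrix $Z$ therefore has eigenvalue $2\sin^2(i\theta)\big[2p-\sum_{j\ne0}y_jF_i(j)\big]$ at frequency $i\ne0$. Consequently,
$$\sum_{j\ne0}y_jF_i(j)\le2p,\quad\text{with equality if $X$ has a nonzero eigenvalue at frequency $i$.}\tag{5}$$

*Case 1: $X$ has a nonzero eigenvalue at a frequency $2\le i\le m-2$.* Compare (5) at frequencies $i$ and $1$, using (4) and $F_i(\pm1)=1$. This gives $y_j=x_j=0$ for $2\le j\le m-2$, and then $y_1=p$.

Testing $X\succeq0$ on the alternating vector gives $x_1\le x_0/2$. Hence $\kappa+x_1\le1/2$ and $y_1\le e^{1/(2\tau)}/z$. The diagonal term gives $z\ge e^{1/\tau}$. Jensen's inequality gives $z\ge N$, because the rows of $K$ have equal nonnegative sums. Therefore
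$$p=y_1\le\min\{e^{-1/(2\tau)},N^{-1/2}\},$$
contrary to the assumption.

*Case 2: only the frequencies $0,\pm1$ occur.* Then $x_j=a_0+a_1\cos(2j\theta)$. Here $a_1\ge0$ because $X\succeq0$, and $a_0\ge a_1$ because $x_{m/2}\ge0$. So $0\le x_0-x_1\le x_0\theta^2$. By concavity of $1-e^{-x}$,
$$\frac{g_1}{g_0}\ge\frac{x_1}{x_0}\,e^{-(x_0-x_1)/\tau}\ge1-\theta^2\Big(1+\frac2\tau\Big)\ge\frac23 .$$

Let $\Psi=\sum_{j\ne0}g_jF_1(j)$. Since $F_1(j)\ge1$ for $j\neq0$, we have $g_0\le\frac32g_1\le\frac34\Psi$ and $\sum_jg_j\le\frac74\Psi$. Now (5) at $i=1$, with $2p\le\frac12$, gives $\Psi\le\frac12(N+\frac74\Psi)$. That is, $\Psi\le4rm$.

On the other hand, $g_j\ge x_j/\tau$ and $a_0+a_1\ge1$, so
$$\Psi\ge\frac1{\tau\theta^2}\sum_jx_j\sin^2(j\theta)=\frac{m^3}{\pi^2\tau}\Big(\frac{a_0}2-\frac{a_1}4\Big)\ge\frac{m^3}{8\pi^2\tau}.$$
Hence $m^2\le32\pi^2r\tau<320r\tau$, again a contradiction. So some $x_j$ is negative. $\square$

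### A.5 Proof of Theorem 5

**Spectral loss.** If $\ell=1$, then $X$ is a positive multiple of the Perron projector of $P$, which is entrywise positive.

Let $\ell\ge2$, and put $f(\lambda)=\lambda\max\{\lambda-\lambda_k,0\}^m$. The feature matrix $\Phi$ satisfies $\Phi(\Sigma-\lambda_kI)^m\Phi^\top=Nf(A)$. So the score matrix on domain $t$ is $Nf(P)_{st}\,C$, and it suffices to show that $f(P)$ is entrywise positive.

Let $\nu_1\le\dots\le\nu_m$ be the eigenvalues of $P$. Irreducibility and $\ell\ge2$ give $\nu_m>\nu_{m-1}\ge\lambda_k$. Newton's interpolation formula gives
$$f(P)=\sum_{i=0}^{m-1}f[\nu_1,\dots,\nu_{i+1}]\prod_{j\le i}(P-\nu_jI).$$
Micchelli and Willoughby (1979) prove that each of these products is entrywise nonnegative whenever $P$ is symmetric and entrywise nonnegative. The last product is a positive multiple of the Perron projector.

The function $f$ and its first $m-1$ derivatives are continuous and nonnegative, and $f^{(m-1)}>0$ on $(\lambda_k,\infty)$. By the Hermite–Genocchi formula, all the divided differences are nonnegative and the last is positive. This proves (a).

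**InfoNCE.** Arrange 18 domains in two 9-cycles, with adjacency matrix $T_0$. Call two distinct domains *near* if they are in the same cycle at distance at most two, and *far* otherwise. Let $\Gamma$ and $E=J-I-\Gamma$ be the indicator matrices of near and far pairs.

We apply Lemma 3 with $R=\frac98(I+\frac14\Gamma-\frac19J)$. Since $\Gamma$ is 4-regular, $R$ is a correlation matrix satisfying condition 1. Put $a=e^{-9/(32\tau)}$. The entries of $H$ are $1$ on the diagonal, $a^3$ on near pairs and $a^4$ on far pairs. Thus $H^{1/2}=I+\frac12(H-I)+O(a^6)$, and condition 2 holds for small $\tau$.

Let $\omega=2\pi/9$. Set $G_{st}=\cos(\omega(s-t))$ within each cycle, and $G_{st}=0$ between the cycles. The matrix $(T_0-2\cos\omega\,I)^2$ is positive semidefinite, vanishes on far pairs, and has kernel equal to the range of $G$. Also $EG=\mu G$ with $\mu=-1-2\cos\omega-2\cos2\omega$. For a small fixed $\varepsilon>0$, the matrix
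$$V_0=(T_0-2\cos\omega\,I)^2-\varepsilon(E-\mu I)$$
therefore satisfies $V_0\succeq0$ and $V_0G=0$, and equals $-\varepsilon$ on far pairs.

Take $V=a^{7/2}V_0$. As $a\to0$, the matrix $H\circ G-V$ tends to $I$. Its near entries are at least $a^3\cos(4\pi/9)-O(a^{7/2})$, and its far entries are at least $\varepsilon a^{7/2}-a^4$. So condition 3 holds for small $\tau$, and Lemma 3 gives a model with $X=\delta G$.

Put the source in the first cycle and the target in the second. Since $X$ vanishes between the cycles, $K$ is unchanged when the class index is shifted cyclically throughout the second cycle. Apply each of these $r$ permutations of the inputs to both the graph and the labeling. The resulting models are isomorphic to the original, so each is pairwise connected with respect to its own labels. They share $K$ and the source labels, and they give each target input every label once. Averaging over the $r$ models gives the error bound. $\square$

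### A.6 Proof of Proposition 6

All limits below are in probability. Let $\hat A$ be the rescaled adjacency matrix and $\hat K$ an optimal Gram matrix for it. Put
$$\bar A=A\otimes J_n/n,\qquad \bar K=K\otimes J_n,\qquad \Delta=\hat K-\bar K.$$
The centered adjacency matrix has independent bounded entries above the diagonal, so its operator norm is $O(\sqrt n)$. Hence $\|\hat A-\bar A\|\to0$. We first show that
$$\|\Delta-v\mathbf 1^\top\|_F=o(n)\quad\text{for some vector }v.\tag{6}$$

**Spectral loss.** We have $\Delta=nN(\hat A_k-\bar A_k)$. This matrix has rank at most $2k$, and the spectral gap is fixed. The Davis–Kahan theorem gives (6) with $v=0$.

**InfoNCE.** In both relevant models, $D\succeq0$. For Theorem 1 this is part of Lemma 3. On the ring, $D$ is scalar, and $\operatorname{tr}D=\mathbf 1^\top\bar Z\mathbf 1\ge0$ because $W$ and $A$ both have entry sum $N$. The matrix
$$\bar Z\otimes J_n/n+D\otimes(I-J_n/n)$$
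then certifies, through (1), that $\bar K$ is optimal for $\bar A$ among all correlation matrices. Its rank is at most $N\le k$.

On correlation matrices, the losses for $\hat A$ and $\bar A$ differ by at most $\|\hat A-\bar A\|/\tau$. So $\hat K$ has excess loss $o(1)$ for $\bar A$. Along the segment from $\bar K$ to $\hat K$, the initial derivative of this loss is nonnegative. Its second derivative is at least $e^{-2/\tau}\tau^{-2}$ times the average variance of the rows of $\Delta$. This gives (6), with $v$ the vector of row means.

**Linear probe.** Let $\Lambda=C\otimes\mathbf 1_n$ be the centered label matrix of one domain. Since $\mathbf 1^\top\Lambda=0$, (6) gives
$$\hat K_{ts}\Lambda=nX_{st}\Lambda+o(n^{3/2})$$
in Frobenius norm, for every $t$ including $t=s$. We also have $\|\hat K\|=O(n)$ and $\|(\hat K_{ss}+rn\eta I)^{-1}\|=O(1/n)$. The target scores are therefore
$$\hat K_{ts}(\hat K_{ss}+rn\eta I)^{-1}\Lambda=\frac{X_{st}}{X_{ss}+r\eta}\,\Lambda+o(\sqrt n).$$
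If $X_{st}<0$, all but $o(n)$ target inputs are misclassified. $\square$
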